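# ON THE NUMBER OF POINTS NEEDED IN FAN'S CONVEXLIKE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x,y)$ be concave in $x$ on a convex set $X\subseteq\mathbb R^n$, and bounded below in $y$ for each $x$. If $X$ is bounded, we prove that the minimax equality holds whenever Fan's convexlike inequality in $y$ can be satisfied at any $n+1$ points of $X$ at a time. The number $n+1$ is best possible. If $X$ is unbounded and a coercive condition holds, the least sufficient number lies between $n(n+3)/2$ and $n^2+3n+1$. Both upper bounds come from a theorem for sets fibred over $\mathbb R^n$, whose case $n=0$ is the non-compact minimax theorem of Kim and Kum. We also answer their question on the weak convexlike condition: for bounded continuous concave payoffs on a compact convex subset of a Hausdorff locally convex space, it suffices exactly when the set is finite dimensional.

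*Key words and phrases*: Fan's minimax theorem, weak convexlike, $k$-point convexlike, coercive condition.

## 1. INTRODUCTION

Von Neumann's theorem [13] of 1928 establishes the equality

$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y)\tag{M}$$

for bilinear functions on simplices. It was extended to general convex sets by Kneser [5]. In 1953, Fan [3] dispensed with linear structure by means of his concavelike and convexlike conditions. In 2010, Kim and Kum showed that the concavelike inequality is needed only at finitely many points at a time, and they replaced compactness by a coercive condition. (The definitions are recalled in Section 2.)

**Theorem A** [4, Theorem 2]. *Let $D$ be a non-empty compact subset of a topological space $X$, and let $Y$ be a non-empty set. Suppose that $f:X\times Y\to\mathbb R$ satisfies:*

1. *$f$ is upper semicontinuous in $x$ and weak concavelike on $X$;*
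2. *$f$ is convexlike on $Y$;*
3. *$\inf_{y\in Y}\sup_{x\in X\setminus D}f(x,y)<\inf_{y\in Y}\sup_{x\in X}f(x,y)$.*

*Then (M) holds.*

Kim and Kum asked whether (2) can likewise be restricted to finite subsets of $X$ [4, Question (i)].

Several relaxations of the convexlike condition are known. König [6] and Terkelsen [12] require it only for midpoints, and Simons [10] replaces it by a nonlinear "upward" condition. Each of these still asks for one element of $Y$ satisfying an inequality at every point of $X$. The infsup-convexity of Stefanescu [11] and Ruiz Galán [9], used by Bachir [1] in non-compact settings, says that convex combinations of the functions $f(\cdot,y)$ do not lower the right side of (M). That condition is necessary for (M), but it too involves all of $X$ at once. In finite dimensions, Perchet and Vigeral removed the topological assumptions, while keeping convexity in $y$.

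**Theorem B** [7]. *Let $X$ and $Y$ be non-empty convex sets, with $X$ bounded and finite dimensional. If $f:X\times Y\to\mathbb R$ is bounded, concave in $x$ and convex in $y$, then (M) holds.*

Our main result, Theorem 2, contains Theorems A and B. In it, $X$ is mapped onto a convex set $C\subseteq\mathbb R^n$, and the suprema of $f$ over the fibres are assumed concave on $C$ and bounded below in $y$. The set $D$ must have bounded image, but compactness and semicontinuity are needed only within fibres. The convexlike inequality is needed on only $n+1$ fibres at a time if $C$ is bounded, and on $n^2+3n+1$ fibres otherwise. In particular, the convexity in $y$ in Theorem B can be replaced by a condition on $n+1$ points at a time, with $Y$ an arbitrary set.

The proof rests on a lemma about families of convex sets, and its last step applies Theorem A on a single fibre. We then show that $n+1$ is optimal for every compact convex set of dimension $n\ge1$, and that finite subsets do not suffice for any infinite dimensional one. So the question of Kim and Kum has a negative answer in general. Finally, examples show that the lower bound on $f$ cannot be omitted, that concavity cannot be replaced by quasi-concavity, and that the order $n^2$ is correct in the unbounded case.

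## 2. PRELIMINARIES

Throughout, $Y$ is a non-empty set and $\sup\emptyset=-\infty$. We use standard facts on concave functions and separation from [8].

**Definition 1.** Let $f:X\times Y\to\mathbb R$ and $T\subseteq X$. We call $f$ *convexlike on $Y$ over $T$* if, for all $y_1,y_2\in Y$ and $\lambda\in(0,1)$, there is $y_0\in Y$ with

$$f(x,y_0)\le\lambda f(x,y_1)+(1-\lambda)f(x,y_2)\qquad\text{for all }x\in T.$$

We call $f$ *$k$-point convexlike on $Y$* if this holds for every $T$ with at most $k$ elements. The element $y_0$ may depend on $T$.

The case $T=X$ is Fan's *convexlike* condition. Following [4], $f$ is *weak convexlike on $Y$* if it is $k$-point convexlike for every $k$. It is *weak concavelike on $X$* if $(y,x)\mapsto-f(x,y)$ is weak convexlike on $X$.

The following fact will be used in the examples.

**(L)** *A system of $m\ge1$ non-strict homogeneous linear inequalities on a space of dimension at least $m$ has a non-zero solution.*

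Indeed, the associated linear map into $\mathbb R^m$ either has a non-zero kernel or is onto.

**Example 1.** Let $X=(-3,3)$, $Y=[0,2\pi)$ and

$$f(x,y)=\cos(x-y)-x^2/2 .$$

This function is concave in $x$. A convex combination of the functions $f(\cdot,y)$ has the form $\langle m,(\cos x,\sin x)\rangle-x^2/2$ with $|m|\le1$. By (L), we can move $m$ to the unit circle without increasing the values at two given points. Hence $f$ is 2-point convexlike.

It is not 3-point convexlike. For $y_1=0$, $y_2=\pi$ and $\lambda=1/2$, we would need $\cos(x-y_0)\le0$ at $x=0,\pm2\pi/3$. But these three numbers have sum zero and do not all vanish.

Moreover, the inequality $f(\cdot,y_0)\le\max\{f(\cdot,0),f(\cdot,\pi)\}$ at $x=\pm\pi/2$ forces $y_0\in\{0,\pi\}$. So it cannot hold on $X$ and be strict wherever $f(\cdot,0)\ne f(\cdot,\pi)$, as the conditions of [6, 10, 12] would require. Theorem 2 below does apply to $f$.

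**Lemma 1.** *If $f$ is convexlike on $Y$ over $T$, then for every finite convex combination $g=\sum_\nu\lambda_\nu f(\cdot,y_\nu)$ there is $y_0\in Y$ with $f(\cdot,y_0)\le g$ on $T$.*

*Proof.* As in [4, Lemma 1], use Definition 1 to replace two terms by one, and induct on the number of terms. ∎

We now prepare the geometric lemma. Let $V=V_1\times\dots\times V_r$ be a product of finite dimensional Euclidean spaces, some of which may be $\{0\}$. A *box* is a product $B=B_1\times\dots\times B_r$ of non-empty compact convex sets $B_j\subseteq V_j$.

A non-empty family $\mathcal B$ of boxes is *admissible* if it is compact in the Hausdorff metric and contains $\lambda A+(1-\lambda)B$ whenever $A,B\in\mathcal B$ and $\lambda\in[0,1]$. Its union $K(\mathcal B)$ is then compact and convex.

For $u\in V_j$ put $h_j(B,u)=\max_{q\in B_j}\langle u,q\rangle$. As a function of $B$, this is continuous and preserves convex combinations. A *test* is a triple $(j,u,c)$ with $u\in V_j$ and $c\in\mathbb R$, and $B$ *passes* it if $h_j(B,u)\ge c$. A finite list of tests *$\delta$-locates* a point $z$ in $\mathcal B$ if:

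- (a) each index $j=1,\dots,r$ occurs in the list;
- (b) some member of $\mathcal B$ containing $z$ passes all the tests;
- (c) every $B\in\mathcal B$ passing all the tests satisfies $\operatorname{dist}(z,B)<\delta$.

The next proof borrows one step from the classical proof of the Minkowski–Carathéodory theorem, namely following a ray from an extreme point to the boundary.

**Lemma 2.** *Let $\mathcal B$ be admissible, $d=\dim V$, $z\in K=K(\mathcal B)$ and $\delta>0$.*

(i) *Some list of at most $d+r$ tests $\delta$-locates $z$.*

(ii) *Suppose that $w=(w_1,\dots,w_r)\neq0$ and $\langle w,q-z\rangle\le0$ for all $q\in K$. Then some list of at most $d+r-1$ tests $\delta$-locates $z$, and each of its tests $(j,u,c)$ satisfies $|u-w_j|<\delta$.*

*Proof.* By translation we may assume $z=0$. If $K=\{0\}$, the $r$ tests $(j,0,0)$ prove (i). This settles the case $d=0$, in which (ii) is vacuous. Let $d\ge1$ and assume (i) in smaller dimensions. We first prove (ii), and then deduce (i).

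*Proof of (ii).* Let $s$ be the number of non-zero $w_j$, and renumber so that $w_1\ne0$. Let $W_j$ be the orthogonal complement of $w_j$ in $V_j$. The space $W=\prod_jW_j$ has dimension $d-s$.

Let $\mathcal B_W$ consist of the boxes in $W$ that are contained in a member of $\mathcal B$. It contains $\{0\}$ and is admissible, by the Blaschke selection theorem. By induction, at most $d-s+r$ tests $(j_i,u_i,c_i)$ $\delta$-locate $0$ in $\mathcal B_W$.

For $M\ge1$ put $M_1=M^2$, and $M_j=M$ for $j\ne1$. Consider the tests

$$(j_i,\;u_i+M_{j_i}w_{j_i},\;c_i)\ \text{ for all }i,\qquad (j,w_j,0)\ \text{ for }j\ne1\text{ with }w_j\ne0.\tag{2.1}$$

There are at most $d+r-1$ of them, and (a) holds. For (b), take a box given by (b) in $\mathcal B_W$. Any member of $\mathcal B$ containing it passes (2.1).

We claim that (c) holds for large $M$. Otherwise, along a sequence $M\to\infty$, there are boxes $B^M\in\mathcal B$ which pass (2.1), satisfy $\operatorname{dist}(0,B^M)\ge\delta$, and converge to some $B\in\mathcal B$. Choose $q_i^M\in B^M_{j_i}$ with

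$$\langle u_i,q_i^M\rangle+M_{j_i}\langle w_{j_i},q_i^M\rangle\ge c_i .$$

Since $K$ is bounded, there is a constant $\gamma>0$ such that $\langle w_{j_i},q_i^M\rangle\ge-\gamma/M_{j_i}$.

Write $t_j=h_j(B^M,w_j)$. Since the index $1$ occurs among the $j_i$, we have $t_1\ge-\gamma/M^2$. Also $t_j\ge0$ for $j\ne1$ by (2.1), and $\sum_jt_j\le0$ because $B^M$ is a box contained in $K$. Thus $t_1\le0$, and $t_j\le\gamma/M^2$ for $j\neq1$. In particular $M_jt_j\le\gamma/M$ for every $j$. Consequently

$$\langle u_i,q_i^M\rangle\ge c_i-\gamma/M,\qquad\langle w_{j_i},q_i^M\rangle\to0 .$$

Passing to a subsequence gives points $q_i\in B_{j_i}\cap W_{j_i}$ with $\langle u_i,q_i\rangle\ge c_i$. Since every index occurs, $B\cap W$ is a box. It belongs to $\mathcal B_W$ and passes all the tests $(j_i,u_i,c_i)$. Hence $\operatorname{dist}(0,B)<\delta$, a contradiction.

Finally, divide the vector and the constant of the $i$-th test in (2.1) by $M_{j_i}$. For large $M$, its vector is then within $\delta$ of $w_{j_i}$.

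*Proof of (i).* We may assume that the projection $K_j$ of $K$ to some $V_j$ is not $\{0\}$. Let $e$ be a point of $K_j$ of largest norm. Then $e$ is the only point $q\in K_j$ with $\langle e,q\rangle\ge|e|^2$. Put

$$c=\max\{h_j(B,e):0\in B\in\mathcal B\},\qquad\mathcal B'=\{B\in\mathcal B:h_j(B,e)\ge c\}.$$

The family $\mathcal B'$ is admissible, and $0\in K'=K(\mathcal B')$. We shall find a boundary point $z'$ of $K'$ in $V$ such that

$$\operatorname{dist}(0,B)\le\operatorname{dist}(z',B)\qquad\text{for all }B\in\mathcal B'.\tag{2.2}$$

Suppose first that $c<|e|^2$. Take $A\in\mathcal B$ with $e\in A_j$, and a point $q\in A$. If $0$ were interior to $K'$, we would have $-tq\in B\in\mathcal B'$ for some $t>0$. The box $(tA+B)/(1+t)$ would then contain $0$ and have $h_j(\cdot,e)>c$, which is impossible. So we can take $z'=0$.

Suppose next that $c=|e|^2$. Then $e\in B_j$ for every $B\in\mathcal B'$. Regard $e$ as a vector of $V$, and let $z'=-te$, where $t\ge0$ is maximal subject to $z'\in K'$. This is a boundary point. The convex function $\operatorname{dist}(\cdot,B_j)$ vanishes at $e$, so its value at $0$ is at most its value at $-te$. The other coordinates of $0$ and $z'$ agree, and (2.2) follows.

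Apply (ii) to $\mathcal B'$, $z'$ and a supporting hyperplane of $K'$ at $z'$. Then add the test $(j,e,c)$. By (2.2), the resulting list of at most $d+r$ tests $\delta$-locates $0$ in $\mathcal B$. ∎

## 3. A MINIMAX THEOREM WITH A FINITE CONVEXLIKE CONDITION

We begin with bounded sets in $\mathbb R^n$. The basic case of the following theorem is $r=1$, $\ell_1=0$, which uses $n+1$ points. The case $r=n+1$ will serve for unbounded sets.

**Theorem 1.** *Let $C\subseteq\mathbb R^n$ be non-empty, bounded and convex, and let $\ell_1,\dots,\ell_r$ be affine functions on $\mathbb R^n$. Suppose that $F:C\times Y\to\mathbb R$ satisfies:*

1. *$F(\cdot,y)$ is concave for each $y\in Y$;*
2. *$F$ is $(r(n+2)-1)$-point convexlike on $Y$;*
3. *$\inf_{y\in Y}F(x,y)>-\infty$ for each $x\in C$.*

*For $p=(p_1,\dots,p_r)\in C^r$ put $G(p,y)=\sum_{j=1}^r\big(F(p_j,y)-\ell_j(p_j)\big)$. Then*

$$\sup_{p\in C^r}\inf_{y\in Y}G(p,y)=\inf_{y\in Y}\sup_{p\in C^r}G(p,y).$$

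*Proof.* The result is trivial if $C$ is a point. Otherwise, passing to the affine hull and translating, we may assume $0\in\operatorname{int}C$.

Put $F_j=F-\ell_j$, $\Omega=C^r$ and $\Theta=\inf_yG(\cdot,y)$. The function $\Theta$ is finite and concave. It has an affine majorant, so $\mu=\sup_\Omega\Theta$ is finite. Given $\varepsilon>0$, it suffices to find $y_0$ with $G(\cdot,y_0)\le\mu+3\varepsilon$ on $\Omega$.

*Step 1: a supporting affine function of $\Theta$.* Let $g$ be the Minkowski gauge of $\Omega$, and let $\beta=-\log(1-g)$ on $\operatorname{int}\Omega$. This function is convex and tends to $\infty$ at the boundary. Hence $\Theta-\varepsilon\beta$ attains its maximum at some $p^*\in\operatorname{int}\Omega$. By the sum rule, $\beta$ has a subgradient $\xi$ at $p^*$ such that $\varepsilon\xi$ is a supergradient of $\Theta$ there.

For $p\in\Omega$, the midpoint $m=(p+p^*)/2$ satisfies $1-g(m)\ge(1-g(p^*))/2$. Therefore

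$$\langle\xi,p-p^*\rangle\le2\big(\beta(m)-\beta(p^*)\big)\le2\log2<2.$$

So the affine function $\alpha(p)=\Theta(p^*)+\varepsilon\langle\xi,p-p^*\rangle$ satisfies

$$\alpha(p^*)=\Theta(p^*),\qquad\Theta\le\alpha\le\mu+2\varepsilon\ \text{ on }\Omega.\tag{3.1}$$

*Step 2: an admissible family.* Choose $\rho>0$ so that the closed balls of radius $2\rho$ about the points $p_j^*$ lie in $\operatorname{int}C$. Fix $y_1\in Y$. The finite concave functions $\inf_yF_j(\cdot,y)$ and $F_j(\cdot,y_1)$ are continuous on $\operatorname{int}C$. Hence there is $L>0$ with

$$-L\le\inf_yF_j(x,y)\le F_j(x,y_1)\le L\qquad\text{whenever }|x-p_j^*|\le2\rho .$$

Put $L'=2rL+1$. Let $V_j$ be the space of affine functions on $\mathbb R^n$, with any inner product, and define

$$B_j(y)=\{a\in V_j:\ a\ge F_j(\cdot,y)\text{ on }C,\ \ a(p_j^*)\le2L'+L\}.$$

These sets are closed and convex. They are uniformly bounded, since their elements are at least $-L$ on a fixed ball and at most $2L'+L$ at its centre. They also have the following property.

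**(∗)** *If $|x-p_j^*|\le\rho$ and $F_j(x,y)\le L'$, then some $a\in B_j(y)$ has $a(x)=F_j(x,y)$.*

Indeed, an affine majorant $a$ touching $F_j(\cdot,y)$ at $x$ satisfies $a(p_j^*)=2a(x)-a(2x-p_j^*)\le2L'+L$.

Let $Y'$ be the set of $y$ for which $B(y)=\prod_jB_j(y)$ is non-empty. By (∗), $y_1\in Y'$. Let $\mathcal B$ be the Hausdorff closure of the set of finite convex combinations of the boxes $B(y)$, $y\in Y'$. This family is admissible. Put $K=K(\mathcal B)$.

For $a=(a_1,\dots,a_r)$ write $\tilde a(p)=\sum_ja_j(p_j)$. We claim that

$$\min_{a\in K}\tilde a(p)=\Theta(p)\qquad\text{if }|p_j-p_j^*|\le\rho\text{ for all }j.\tag{3.2}$$

The inequality $\ge$ is clear. Conversely, if $G(p,y)\le\Theta(p)+1$, then $F_j(p_j,y)\le rL+1+(r-1)L\le L'$ for each $j$. By (∗), some $a\in B(y)$ has $\tilde a(p)=G(p,y)$. Taking the infimum over these $y$ proves (3.2).

Now identify affine functions on $\mathbb R^{nr}$ with linear forms on $\mathbb R\times\mathbb R^{nr}$, evaluated at $(1,p)$. On this larger space, $\alpha-\min_{a\in K}\tilde a$ is convex and positively homogeneous. By (3.1) and (3.2), it vanishes at $(1,p^*)$ and is non-negative nearby. Hence it is non-negative everywhere. So $\alpha$ cannot be strictly separated from the compact convex set $\{\tilde a:a\in K\}$, and there is $z\in K$ with $\tilde z=\alpha$.

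The point $z$ minimizes $a\mapsto\sum_ja_j(p_j^*)$ over $K$, and $z_j(p_j^*)\le rL+(r-1)L<2rL$ for each $j$.

*Step 3: the choice of $y_0$.* Apply Lemma 2(ii) to $z$, where $w_j$ represents the form $a\mapsto-a(p_j^*)$. Since $d=r(n+1)$, we obtain at most $r(n+2)-1$ tests.

Every linear form close to $w_j$ can be written as $a\mapsto-t\,a(x)$, with $t>0$ and $x$ close to $p_j^*$. Thus, if $\delta$ is small enough, the $i$-th test is an upper bound on

$$m_i(B)=\min_{a\in B_{j_i}}a(x_i),\qquad\text{where }|x_i-p_{j_i}^*|\le\rho\ \text{ and }\ z_{j_i}(x_i)\le2rL.$$

Since $\Omega$ is bounded, we can also take $\delta$ so small that $|a-z|<\delta$ implies $\tilde a\le\alpha+\varepsilon$ on $\Omega$.

Let $A\in\mathcal B$ contain $z$ and pass all the tests. Then $m_i(A)\le2rL$. By (c) and the compactness of $\mathcal B$, there is $\eta\in(0,1)$ such that

$$B\in\mathcal B,\quad m_i(B)\le m_i(A)+\eta\ \text{ for all }i\quad\Longrightarrow\quad\operatorname{dist}(z,B)<\delta.\tag{3.3}$$

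Choose a convex combination $\sum_\nu\lambda_\nu B(y_\nu)$ so close to $A$ that $\sum_\nu\lambda_\nu m_i(B(y_\nu))\le m_i(A)+\eta$ for all $i$. By assumption (2) and Lemma 1, applied to the points $x_i$, there is $y_0\in Y$ with

$$F_{j_i}(x_i,y_0)\le\sum_\nu\lambda_\nu F_{j_i}(x_i,y_\nu)\le m_i(A)+\eta\le L'\qquad\text{for all }i.$$

Every index $j$ occurs among the $j_i$. So (∗) shows that $y_0\in Y'$ and $m_i(B(y_0))\le m_i(A)+\eta$ for all $i$. By (3.3), some $a\in B(y_0)$ has $|a-z|<\delta$. Hence

$$G(\cdot,y_0)\le\tilde a\le\alpha+\varepsilon\le\mu+3\varepsilon\quad\text{on }\Omega.\qquad∎$$

We can now prove the main result.

**Theorem 2.** *Let $\tau$ map a non-empty set $X$ onto a convex set $C\subseteq\mathbb R^n$, $n\ge0$, and let each fibre $X_p=\tau^{-1}(p)$ carry a topology. Let $D\subseteq X$ be such that $\tau(D)$ is bounded and each $D\cap X_p$ is compact, possibly empty. Put*

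$$k=\begin{cases}n+1&\text{if }C\text{ is bounded},\\ n^2+3n+1&\text{otherwise}.\end{cases}$$

*Let $f:X\times Y\to\mathbb R$, put $F(p,y)=\sup_{x\in X_p}f(x,y)\in(-\infty,\infty]$, and suppose that:*

1. *on each fibre, $f$ is upper semicontinuous in $x$ and weak concavelike, and $F(\cdot,y)$ is concave on $C$ for each $y\in Y$;*
2. *$f$ is convexlike on $Y$ over every union of at most $k$ fibres;*
3. *$\inf_{y\in Y}\sup_{x\in X\setminus D}f(x,y)<\inf_{y\in Y}\sup_{x\in X}f(x,y)$;*
4. *$\inf_{y\in Y}F(p,y)>-\infty$ for each $p\in C$.*

*Then (M) holds.*

*Proof.* Put $\varphi=\inf_yF(\cdot,y)$, and let $v^*$ be the right side of (M). Let $C^\circ$ be the relative interior of $C$, and put $v=\sup_{C^\circ}\varphi$. We first prove that

$$v\ge v^*.\tag{3.4}$$

Let $Y^\circ$ be the set of $y$ for which $F(\cdot,y)$ is finite on $C$. By concavity, $F(\cdot,y)=\infty$ throughout $C^\circ$ when $y\notin Y^\circ$. Thus (3.4) is clear if $Y^\circ=\emptyset$.

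Otherwise, restrict $F$ to $C^\circ\times Y^\circ$. This changes neither $\varphi$ on $C^\circ$ nor $\inf_y\sup_pF=v^*$, since a finite concave function has the same supremum on $C^\circ$ as on $C$. Taking suprema over fibres in (2) shows that the restriction is $k$-point convexlike. Here the resulting $y_0$ lies in $Y^\circ$, because $F(\cdot,y_0)$ is finite at a point of $C^\circ$. If $C$ is bounded, (3.4) is now Theorem 1 with $r=1$ and $\ell_1=0$.

Suppose that $C$ is unbounded. By (3), there are $\bar y\in Y$, $R_0>0$ and a real number $c<v^*$ such that $F(p,\bar y)\le c$ for $|p|>R_0$. Then $\bar y\in Y^\circ$, and $F(p_0,\bar y)>c$ for some $p_0\in C^\circ$. With $\sigma=2R_0+1$, concavity gives

$$F(p,\bar y)\le F(p_0,\bar y)-\frac{F(p_0,\bar y)-c}{\sigma}\,|p-p_0|\qquad\text{if }|p-p_0|\ge\sigma .$$

Also, $F(\cdot,\bar y)$ is bounded above on bounded sets. So there are $b\in\mathbb R$ and $\kappa>0$ with

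$$F(p,\bar y)\le b-\kappa|p|\qquad(p\in C^\circ).\tag{3.5}$$

In particular, $v$ is finite.

Let $\varepsilon>0$. After a translation, which changes only $b$ in (3.5), we may assume that $0\in C^\circ$ and $\varphi(0)>v-\varepsilon$. Choose $s\in(0,1)$ with $(1-s)(v+\varepsilon)+sb\le v+2\varepsilon$.

Put $r=n+1$, so that $k=r(n+2)-1$. Let $e_1,\dots,e_r$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\min_j\langle e_j,p\rangle\le-|p|/n$ for all $p$. Define

$$\ell_j(p)=s\kappa\langle e_j,p\rangle,\qquad R=\frac{n(4r+1)\varepsilon}{s\kappa},\qquad S=\{p\in C^\circ:|p|\le R\}.$$

Let $p_1,\dots,p_r\in S$ have barycentre $\bar p$, and choose $y_1$ with $F(\bar p,y_1)\le v+\varepsilon$. By concavity, $\sum_jF(p_j,y_1)\le r(v+\varepsilon)$. Apply the convexlike condition at $p_1,\dots,p_r$ to $y_1$ and $\bar y$, with weights $1-s$ and $s$. By (3.5), this gives $y\in Y^\circ$ such that

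$$\sum_j\big(F(p_j,y)-\ell_j(p_j)\big)\le(1-s)r(v+\varepsilon)+srb\le r(v+2\varepsilon).$$

Theorem 1, applied on $S$, now yields $y_0\in Y^\circ$ for which the numbers $\mu_j=\sup_S\big(F(\cdot,y_0)-\ell_j\big)$ have sum less than $r(v+3\varepsilon)$. Each $\mu_j$ is at least $F(0,y_0)>v-\varepsilon$, so each is less than $v+4r\varepsilon$. Therefore

$$F(p,y_0)\le v+4r\varepsilon+\min_j\ell_j(p)\le v+4r\varepsilon-\frac{s\kappa|p|}{n}\qquad(p\in S).$$

For $|p|=R$, the right side equals $v-\varepsilon<F(0,y_0)$. Concavity along rays then gives $F(p,y_0)\le v-\varepsilon$ on $C^\circ\setminus S$. Thus $v^*\le v+4r\varepsilon$, and (3.4) follows.

Finally, take any real $\gamma$ with $\inf_y\sup_{X\setminus D}f<\gamma<v^*$. By (3.4), there is $p$ with $\varphi(p)>\gamma$. Then

$$\inf_{y\in Y}\sup_{x\in X_p\setminus D}f(x,y)<\gamma<\inf_{y\in Y}\sup_{x\in X_p}f(x,y).$$

In particular $D\cap X_p\ne\emptyset$, and Theorem A applies on $X_p\times Y$. It gives $\sup_{x\in X_p}\inf_yf(x,y)=\varphi(p)>\gamma$. Letting $\gamma$ increase to $v^*$ shows that the left side of (M) is at least $v^*$. The reverse inequality always holds. ∎

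**Remark.** For $n=0$ there is one fibre and (4) follows from (3), so Theorem 2 becomes Theorem A.

At the other extreme, let $X\subseteq\mathbb R^n$ be convex and let $\tau$ be the identity. Then (1) says only that $f$ is concave in $x$, (2) is the $k$-point convexlike condition, and $D$ may be any bounded set. If $X$ is bounded, we take $D=X$, and (3) follows from (4). This case includes Theorem B.

In between, the concavity requirements in (1) hold whenever $X$ is a convex subset of a vector space, $\tau$ is linear and $f$ is concave in $x$.

Next we determine, for each compact convex set, how many points are needed. Part of the construction imitates the weak density of the unit sphere in the unit ball of an infinite dimensional normed space.

**Theorem 3.** *Let $X$ be a non-empty compact convex subset of a Hausdorff locally convex space. Consider all sets $Y$ and all bounded functions $f:X\times Y\to\mathbb R$ that are continuous and concave in $x$.*

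(i) *For $k\ge1$, every such $f$ which is $k$-point convexlike on $Y$ satisfies (M) if and only if $k\ge\dim X+1$.*

(ii) *Every such $f$ which is weak convexlike on $Y$ satisfies (M) if and only if $\dim X<\infty$.*

*Proof.* The "if" parts follow from Theorem 1 with $r=1$.

For the converses, let $\dim X\ge1$. We construct a uniformly bounded set $Y$ of continuous affine functions on $X$, each with maximum $1$, and put $f(x,a)=a(x)$. The right side of (M) is then $1$. We shall arrange that the left side is $0$, and that $f$ is $k$-point convexlike for every integer $k\le\dim X$.

Let $P$ be the set of continuous affine functions on $X$ which are strictly positive and have maximum $1$.

*Case 1: $\inf_{a\in P}a(x)=0$ for every $x\in X$.* Take $Y=P$. The left side of (M) is $0$. If $T$ is a finite set with barycentre $\bar x$, then $a(x)\le|T|\,a(\bar x)$ for $a\in P$ and $x\in T$. So $P$ has members which are arbitrarily small on $T$. Since convex combinations of members of $P$ are strictly positive, $f$ is weak convexlike.

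*Case 2: there are $x_0\in X$ and $\kappa>0$ with $a(x_0)\ge\kappa$ for all $a\in P$.* Let $E$ be the space of continuous affine functions on $X$ vanishing at $x_0$. For non-zero $a\in E$, put $M=\max a$ and $m=-\min a$. For each $\eta>0$, the function $(M+\eta-a)/(M+\eta+m)$ belongs to $P$. Evaluating at $x_0$ and letting $\eta\to0$ gives

$$M\ge\kappa(M+m)>0.\tag{3.6}$$

Hence $Y=\{a\in E:\max a=1\}$ is uniformly bounded, and it contains a positive multiple of every non-zero element of $E$. It follows that $\inf_{a\in Y}a(x)\le0$ for all $x$, with equality at $x_0$.

Let $|T|\le k\le\dim X$. By the Hahn–Banach theorem, $\dim E\ge k$. So (L) gives a non-zero $\ell\in E$ with $\ell\le0$ on $T$. If $g$ is a convex combination of members of $Y$, then $\max g\le1$, while $\max(g+t\ell)\to\infty$ as $t\to\infty$ by (3.6). Thus $g+t\ell\in Y$ for some $t\ge0$, and $g+t\ell\le g$ on $T$. ∎

Taking $X$ infinite dimensional and $D=X$, we see that "convexlike" cannot be replaced by "weak convexlike" in Theorem A, or in Fan's theorem. The next example concerns the other assumptions of Theorem 2.

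**Example 2.** Let $X=D=[0,1]$, let $\tau$ be the identity, and let $Y=[0,1]\times[0,\infty)$. Define

$$f(x,(t,M))=1-M|x-t| .$$

Choosing $t$ outside a given finite set and $M$ large shows that $f$ is weak convexlike on $Y$. Assumptions (1)–(3) of Theorem 2 hold, but the two sides of (M) are $-\infty$ and $1$. So (4) cannot be omitted.

The function $\max\{f,0\}$ is bounded, continuous and quasi-concave in $x$, and weak convexlike on $Y$. For it, the two sides of (M) are $0$ and $1$. So concavity cannot be replaced by quasi-concavity. This also answers the weak convexlike version of [4, Question (ii)] in the negative. The convexlike version of that question has a positive answer by Terkelsen's theorem [12].

Our last example shows that unbounded sets do require quadratically many points. It uses a rank reduction argument familiar from the study of quadratic maps; see Barvinok [2].

**Example 3.** Let $X=\mathbb R^n$ with $n\ge1$, let $\tau$ be the identity, and let $D$ be the closed unit ball. Let $H$ be the convex set of polynomials

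$$q(x)=b+\langle c,x\rangle-\langle Qx,x\rangle,$$

where $b>0$, $|c|<3$, and $Q$ is symmetric and positive semidefinite with $\operatorname{tr}Q\le1$. Put $Y=\{q\in H:\sup q\ge1\}$ and $f(x,q)=q(x)$.

Assumptions (1) and (4) of Theorem 2 hold. Since $1-|x|^2/n$ belongs to $Y$, the right side of (M) is $1$ and (3) holds. Since $b\pm x_1$ belong to $Y$ for all $b>0$, the left side of (M) is at most $0$.

Nevertheless, $f$ is $k$-point convexlike for every $k<N=n(n+3)/2$. To see this, let $T$ be a set of $k$ points, and let $g\in H\setminus Y$ have coefficients $b,c,Q$. It suffices to find $q\in Y$ with $q\le g$ on $T$.

Evaluation at $c/|c|$ shows that every member of $H$ with $|c|\ge2$ lies in $Y$. So $g$ has $|c|<2$. The pairs $(u,U)$ of a vector and a symmetric matrix form a space of dimension $N\ge k+1$. By (L), there is a non-zero pair with

$$\operatorname{tr}U\le0,\qquad\langle u,x\rangle-\langle Ux,x\rangle\le0\quad(x\in T).$$

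Take the largest $t\ge0$ such that $c'=c+tu$ has norm at most $2$ and $Q'=Q+tU$ is positive semidefinite. It exists by compactness, since $\operatorname{tr}Q'\le1$. The polynomial $g'$ with coefficients $b,c',Q'$ lies in $H$, and $g'\le g$ on $T$.

If $|c'|=2$, take $q=g'$. Otherwise $Q'$ is singular, and we choose a unit vector $e$ in its kernel with $\langle c',e\rangle\ge0$. For small $\eta>0$, the polynomial

$$q(x)=g'(x)+\eta\Big(\langle e,x\rangle-\max_{x'\in T}|x'|\Big)$$

lies in $H$, is at most $g$ on $T$, and is unbounded above. Hence $q\in Y$, as required.

Theorem 2 and Example 3 determine the order of growth in the unbounded case, but they leave the exact value open.

**Question.** For $n\ge1$ and unbounded $C$, the least $k$ for which Theorem 2 is valid satisfies $n(n+3)/2\le k\le n^2+3n+1$. What is its value?

## REFERENCES

1. M. Bachir, Some new minimax theorems for generalized convexity, arXiv:2406.16290 (2024).
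2. A. I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.*, **13** (1995), 189–202.
3. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42–47.
4. W. K. Kim and S. Kum, On a non-compact generalization of Fan's minimax theorem, *Taiwanese J. Math.*, **14** (2010), 347–358.
5. H. Kneser, Sur un théorème fondamental de la théorie des jeux, *C. R. Acad. Sci. Paris*, **234** (1952), 2418–2420.
6. H. König, Über das von Neumannsche Minimax-Theorem, *Arch. Math.*, **19** (1968), 482–487.
7. V. Perchet and G. Vigeral, A minmax theorem for concave-convex mappings with no regularity assumptions, *J. Convex Anal.*, **22** (2015), 537–540.
8. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
9. M. Ruiz Galán, An intrinsic notion of convexity for minimax, *J. Convex Anal.*, **21** (2014), 1105–1139.
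10. S. Simons, An upward-downward minimax theorem, *Arch. Math.*, **55** (1990), 275–279.
11. A. Stefanescu, A theorem of the alternative and a two-function minimax theorem, *J. Appl. Math.*, **2004** (2004), no. 2, 169–177.
12. F. Terkelsen, Some minimax theorems, *Math. Scand.*, **31** (1972), 405–413.
13. J. von Neumann, Zur Theorie der Gesellschaftsspiele, *Math. Ann.*, **100** (1928), 295–320.
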